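# Unstable electoral systems: a sharp threshold for convergence and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Nesterov's electoral model of soft clustering, $N$ voters choose among $K$ parties with logit probabilities, and the parties adjust their positions after each poll. The system is governed by the ratio $\lambda$ of the tolerance of the parties to the volatility of the voters. Uniqueness of the equilibrium can fail for every $\lambda>2$. We ask up to which $\lambda$ the elections still settle on *some* equilibrium, and up to which $\lambda$ some equilibrium can be computed quickly. Both questions have the same threshold: $\lambda_K=3$ for $K\ge3$, and $\lambda_2=4$.

Let the distance functions be convex and 1-Lipschitz, and let the prox-functions be continuous and 1-strongly convex. If $\lambda\le\lambda_K$, the elections converge from every starting point. For fixed $\lambda<\lambda_K$, an $\epsilon$-equilibrium can be found by solving $(NK)^{O(1)}\ln^2\frac1\epsilon$ convex problems, with very large constants. For every $\lambda>\lambda_K$, both statements fail for two voters in the Euclidean plane and suitable prox-functions: the elections may diverge, and deterministic first-order methods need $\Omega(\epsilon^{-1/2})$ calls of the oracle.

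**Keywords:** soft clustering, electoral models, alternating minimization, area contraction, complexity bounds.

## 1 Introduction

**Motivation.** Nesterov [14] proposed to cluster data by letting the data points vote. Each voter chooses a party at random, preferring the nearby ones. Each party then moves towards its electorate, at a price for leaving its core values. Let $\lambda$ be the ratio of the individual tolerance of the parties to the volatility of the voters. It is shown in [14] that for $\lambda<1$ this process converges linearly to a unique equilibrium.

Uniqueness cannot last much longer. Put one voter at the origin of the line, and two parties with quadratic prox-functions far away on either side. The difference of the two voting probabilities then evolves by the rule $m\mapsto\tanh(\lambda m/2)$, which has three fixed points for every $\lambda>2$. Wang [18] proved that this constant 2 is the sharp uniqueness threshold for affine logit systems.

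However, an outcome which depends on history is still an outcome. So it is natural to ask when the elections are guaranteed to settle at all, and when some equilibrium can be computed in time polynomial in the number of its digits. Define

$$\lambda_2=4,\qquad \lambda_K=3\quad (K\ge3).$$

We prove the following statements for the model of [14], with an arbitrary norm and without any smoothness of the data. The precise assumptions are in Section 4.

- If $\lambda\le\lambda_K$, the elections converge from every starting position (Theorem 3).
- For fixed $\lambda<\lambda_K$, an $\epsilon$-equilibrium can be found by solving $(NK)^{O(1)}\ln^2\frac1\epsilon$ convex problems of the type solved by the parties (Theorem 4).
- For every $\lambda>\lambda_K$, there are prox-functions for which the elections diverge, and deterministic first-order methods need $\Omega(\epsilon^{-1/2})$ calls of the oracle in the worst case (Theorem 5).

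The reason is geometric. Above $\lambda=2$ an election can stretch lengths, but up to $\lambda_K$ it cannot stretch *areas*. The number 3 comes from Jung's theorem [10] on the smallest disc containing a planar set.

Convergence of descent methods is usually derived from the Kurdyka–Łojasiewicz inequality [2], which the assumptions of the model do not provide. Closer to our approach are the convergence theorems of Smith [16] and Li and Muldowney [11] for area-contracting flows (see also [19]), and the theorem of Hale and Raugel [7] for gradient-like systems with one neutral direction. They require continuously differentiable dynamics, while the election map is only Lipschitz continuous. We keep the idea of spanning an almost closed orbit by a surface of least area, and replace the local smooth theory by a differential inequality for this area.

As for complexity, stationary points of smooth functions can be found by bisection in dimension one. In dimension two they already require $\Omega(\epsilon^{-1/2})$ calls of the oracle [17, 4]; see also [9]. We show that a form of bisection works in every fixed dimension if all Hessian eigenvalues but one are uniformly positive, however large the negative one is in comparison (Corollary 1). For the electoral model, the number of auxiliary problems does not depend on the dimension.

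Our method borrows the trapping of a record point by separators from [12, 4]. The use of Morse theory for such functions is standard in the theory of $p$-convexity [8], and the passage from thin fillings to bottlenecks is in the spirit of [6].

The constants in Theorem 4 are enormous, so it locates a boundary of tractability rather than giving a practical scheme. The computed equilibrium need not be a global minimizer of the potential, nor the limit of the elections. We leave open the complexity at $\lambda=\lambda_K$.

**Contents.** Sections 2 and 3 develop two general tools: a convergence theorem for maps which do not expand areas, and the bisection method. Section 4 describes the electoral model. Section 5 applies the tools below the threshold, and Section 6 gives the counterexamples above it.

**Notation and generalities.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a general norm, and $\Delta_K$ for the standard simplex. Within a convex set $Q$, the ball with center $x\in Q$ is $B(x,r)=\{y\in Q:\|y-x\|\le r\}$. Recall that a $\sigma$-strongly convex function $f$ with minimizer $x^*$ on $Q$ satisfies

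$$f(x)\ge f(x^*)+\tfrac\sigma2\|x-x^*\|^2,\qquad x\in Q.\tag{1.1}$$

The letter $C$ denotes constants which may change from line to line.

## 2 Descent maps which do not expand areas

Let $Q\subset\mathbb R^n$ be a compact convex body with a smooth Riemannian metric. Areas and masses refer to this metric, which is equivalent to the Euclidean one. For a Lipschitz map $S:Q\to Q$, put $s(z)=|S(z)-z|$.

**Assumption 1**

*a) There are a function $\Xi\in C^1(Q)$ and constants $c_0,C_0>0$ such that*
$$\Xi(S(z))\le\Xi(z)-c_0s(z)^2,\qquad |\nabla\Xi(z)|\le C_0s(z).$$

*b) The map $S$ is a uniform limit of smooth maps $S_j:Q\to Q$ with bounded Lipschitz constants, whose differentials at $z$ multiply two-dimensional areas by at most $\kappa(z)$. The function $\kappa:Q\to[0,1]$ is continuous and equals 1 at no more than one point.*

We use integral currents supported in $Q$, with mass $\mathbf M$ and mass measure $\|\cdot\|$. We need four facts from [5, 4.1.9, 4.2.1, 4.2.17, 4.2.25].

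- Every 1-cycle bounds a 2-current of least mass.
- For a 1-cycle $Z$, the cycle $S_{j\#}Z-Z$ bounds a current of mass at most $C\int|S_j(z)-z|\,d\|Z\|$.
- Let $B_r$ be concentric open Euclidean balls. For almost all $r$, the restriction $\Sigma_r$ of a 2-current $\Sigma$ to $B_r$ is integral. Its boundary is the restriction of $\partial\Sigma$ plus a current of mass at most $C\frac d{dr}\|\Sigma\|(B_r)$.
- Every 1-current is a sum of arcs and closed curves, without cancellation of mass or of boundary.

**Lemma 1** *Let $\Sigma$ have the least mass for its boundary, and let $\partial\Sigma=Z+\partial V$. Then*
$$\int(1-\kappa)\,d\|\Sigma\|\le C\int s\,d\|Z\|+2\mathbf M(V).\tag{2.1}$$

**Proof:**
Let $\partial U_j=S_{j\#}Z-Z$, as in the second fact. The current $S_{j\#}(\Sigma-V)+V-U_j$ has the same boundary as $\Sigma$. Hence
$$\mathbf M(\Sigma)\le\int\kappa\,d\|\Sigma\|+2\mathbf M(V)+\mathbf M(U_j).$$
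Now let $j\to\infty$. □

**Theorem 1** *Under Assumption 1, every sequence $z_{t+1}=S(z_t)$ converges.*

**Proof:**
Put $s_t=s(z_t)$. Then $\sum s_t^2<\infty$, and we may assume that all $s_t$ are positive. Join the iterates by a polygon, and put $\bar s=s_t$ on the edge $[z_t,z_{t+1}]$. On this edge $s\le C\bar s$, so $\Xi$ varies along it by at most $C\bar s^2$.

Let $\mathcal E$ be the measure on the polygon with density $\bar s$ with respect to Euclidean length. For the piece of the polygon running from $y$ to $y'$, Assumption 1a gives
$$\mathcal E(\text{piece})\le\tfrac1{c_0}\big(\Xi(y)-\Xi(y')\big)+C\big(\bar s(y)^2+\bar s(y')^2\big).\tag{2.2}$$

Suppose that the sequence has two limit points $a\ne b$. We may assume that $\kappa(b)<1$. Let $B_r$ be the open ball of radius $r$ about $b$. Fix $r_0<|a-b|/2$ such that $\sup_{B_{r_0}}\kappa<1$.

Choose large $t_1<t_2<t_3$ with $z_{t_1},z_{t_3}$ close to $a$ and $z_{t_2}\in B_{r_0/2}$. Keep only the part of the polygon between $t_1$ and $t_3$, and close it by a segment. Let $Z$ be the resulting cycle, let $\Sigma$ be its filling of least mass, and put
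$$m(r)=\|\Sigma\|(B_r)+\mathcal E(B_r).$$
Clearly $m(r_0/2)>0$. On the other hand, (2.1) with $V=0$ gives
$$m(r_0)\le C\sum_{t\ge t_1}s_t^2+C|z_{t_1}-z_{t_3}|,\tag{2.3}$$
and the right-hand side can be made arbitrarily small. Here and below, $C$ does not depend on $t_1,t_2,t_3$.

For almost every $r<r_0$, the polygon enters $B_r$ at finitely many points $y_i$ and leaves it at points $y'_i$. Moreover, $\partial\Sigma_r$ is the restriction of $Z$ plus a current $R$, and
$$\ell:=\mathbf M(R)+\sum_i\big(\bar s(y_i)+\bar s(y_i')\big)\le Cm'(r).$$
The current $R$ consists of closed curves and of arcs which pair the exit points with the entry points. Some of these arcs may have zero length.

Since $s$ is Lipschitz, we have $s\le C\ell$ on every arc. Integrating $\nabla\Xi$ along the arcs, we get $\sum_i(\Xi(y_i)-\Xi(y'_i))\le C\ell^2$. Therefore (2.2) gives $\mathcal E(B_r)\le C\ell^2$.

The closed curves bound cones, whose sum $V$ has mass at most $C\ell^2$. The current $\Sigma_r$ has the least mass for its boundary. Applying (2.1) to it, we obtain
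$$\|\Sigma\|(B_r)\le C\mathcal E(B_r)+C\ell^2\le C\ell^2.$$
Thus $m\le C(m')^2$ almost everywhere on $(r_0/2,r_0)$. Since $m$ is positive and nondecreasing there, $\sqrt{m(r_0)}\ge r_0/C$. This contradicts (2.3). □

## 3 Bisection for functions with one concave direction

Let $Q$ be a closed convex set in a finite-dimensional normed space, and let $F$ be continuous on $Q$. We start from a two-dimensional substitute for strong convexity.

**Definition 1** *The function $F$ has the filling property with parameter $c>0$ if, for every $\xi>0$, every closed polygon $Z\subset Q$ is contractible in the set*
$$\big\{y\in\operatorname{conv}Z:\ F(y)+\tfrac c2\|x-y\|^2<F(x)+\xi\ \text{ for some }x\in Z\big\}.\tag{3.1}$$

This property is preserved under locally uniform limits.

**Lemma 2** *Let $F$ and $D$ be smooth in a convex neighborhood of $Q$. Assume that in this neighborhood $D$ is 1-strongly convex and the Hessian of $G=F-cD$ has at most one negative eigenvalue. Then $F$ has the filling property with parameter $c$.*

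**Proof:**
Let $\pi$ be the Euclidean projection onto $\Pi=\operatorname{conv}Z$, and let $O$ be the preimage of the set (3.1) under $\pi$. The set $O$ is open. Choose a polytope $\Omega$ in our neighborhood with $\Pi\subset\operatorname{int}\Omega$.

For every $y\in\Omega\setminus O$ there is an affine function $\ell$ such that $G+\ell$ is positive at $y$ and negative on $Z$. If $y\notin\Pi$, take a steep separating function. If $y\in\Pi$, take
$$\ell(x)=cD(y)+c\langle\nabla D(y),x-y\rangle-F(y)+\tfrac\xi2.$$
By compactness, there are finitely many $\ell_j$ such that $G+\max_j\ell_j$ is positive on $\Omega\setminus O$ and negative on $Z$.

Replace the maximum by a smooth convex approximation. Add a small multiple of a nonnegative logarithmic barrier for $\Omega$, and a small generic affine function. We get a Morse function $g$ on $\operatorname{int}\Omega$ with compact sublevel sets, for which 0 is a regular value and $Z\subset\{g\le0\}\subset O$. Since $g-G$ is convex, all critical points of $g$ have index at most one.

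The polygon $Z$ is contractible in some sublevel set $\{g\le b\}$. Up to homotopy, this set is obtained from $\{g\le0\}$ by attaching finitely many cells of dimension at most one [13, §3]. Such attachments are injective on fundamental groups. Hence $Z$ is contractible in $\{g\le0\}$, and it remains to apply $\pi$. □

Fix $t_0>0$. A *cell* with center $x\in Q$ and radius $t\in(0,t_0]$ is a pair $(x,t)$ such that
$$F\ge F(x)-t^2/800\quad\text{on }B(x,t).$$
The center of a small cell is an approximate stationary point, and our goal is to find one.

**Assumption 2**

*a) The function $F$ has the filling property with parameter $c>0$. On every segment $[x,y]$ we have $F\le\max\{F(x),F(y)\}+\|x-y\|^2$.*

*b) We know a cell $(x_0,t_0)$ whose ball contains the set $\{F\le F(x_0)\}$.*

*c) For a cell $(x,t)$ and $\delta=t/100$, a search procedure returns a finite list of points of $B(x,10t)$. For each $x'\in B(x,2t)$, some point $y$ of the list satisfies either $F(y)<F(x')$, or both $F(y)\le F(x')+\delta^2$ and $\|y-x'\|\le t/4$.*

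*d) For all $t>0$ and $R\ge1$, a ball of radius $Rt$ contains at most $\mathcal N(R)$ points which are centers of cells of radius at most $t$ and have pairwise distances greater than $t/2$.*

**Theorem 2** *Under Assumption 2, for $\epsilon\le t_0/2$, a cell of radius at most $\epsilon$ can be found by $C\ln^2(t_0/\epsilon)$ searches. The constant $C$ depends only on $c$ and $\mathcal N(\cdot)$.*

We first describe the operations of the method. Put
$$H=\max\{10,\sqrt{8/c}\},\qquad L=18H^2,\qquad M=100H.$$
The method starts from the cell $(x_0,t_0)$ and stops as soon as it creates a cell of radius at most $\epsilon$. It keeps the record $f^*$, the least value of $F$ at $x_0$ and at all points listed so far.

*Splitting.* To split a cell $(x,t)$, run the search and update the record. Now $F\ge f^*-\delta^2$ on $B(x,2t)$. For each listed $y$ with $\|y-x\|\le\frac54t$ and $F(y)\le f^*+\delta^2$, create the child $(y,t/2)$, unless a cell of radius $t/2$ has already been created with center within $t/4$ of $y$. The child is a cell, because $2\delta^2\le(t/2)^2/800$.

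Created cells of radius $t$ have centers more than $t/2$ apart. By Assumption 2c, every point of $B(x,t)$ with $F\le f^*$ lies in the ball of a created cell of radius $t/2$.

Call a created cell a *leaf* if it has not been split and $F(x)\le f^*+t^2/800$. By descending through the radii, we see that

$$\text{every point with }F\le f^*\text{ lies in the ball of a leaf.}\tag{3.2}$$

*Abandoning.* The *halo* of $(x,t)$ is $B(x,Ht)$. It contains the list of the cell and the halos of its children. Leaves are either *active* or *abandoned*. Only active leaves are split, and new leaves are active. A *chain* is a sequence of active leaves in which consecutive halos intersect.

From time to time we choose an active leaf whose ball contains the record point, and abandon all leaves not joined to it by a chain. Thus abandoned halos are disjoint from all later active halos. In particular, the record point never lies in the ball of an abandoned leaf, so by (3.2) it always lies in the ball of an active one.

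*Refining.* We keep a positive $\frac1L$-Lipschitz function $w$, initially $w\equiv t_0$. To refine with a $\frac1L$-Lipschitz function $w'$, replace $w$ by $\min\{w,w'\}$ and split active leaves with $t>w(x)$ while there are any. The inequality $t\le w(x)$ for the old $w$ passes to children, so only cells with $t>w'(x)$ are split.

A created cell $(x,t)$ either is the initial one, or has a parent at whose center $w<2t$. Hence, between refinements, every active leaf satisfies
$$t\le w(x)\le3t.$$

Let us show that, between refinements, every active leaf $(x,t)$ also satisfies
$$F(x)\le F(y)+t^2+\|x-y\|^2/H^2,\qquad y\in Q.\tag{3.3}$$
This is clear if $F(y)>f^*$. Otherwise $y$ lies in the ball of a leaf $(x',t')$. If this leaf is active, then $t'\le w(x')\le3t+\|x-x'\|/L$. If it is abandoned, then $t'\le\|x-x'\|/H$. In both cases $t'\le6t+2\|x-y\|/H$. Since $F(y)\ge f^*-t'^2/800$ and $F(x)\le f^*+t^2/800$, we get (3.3).

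Consider polygonal lines whose vertices are centers of active leaves. The *size* of the edge between $(x,t)$ and $(x',t')$ is $e=\|x-x'\|+t+t'$. Its *shadow* is the set of points at distance less than $3He$ from both ends. The shadow of a line is the union of the shadows of its edges.

**Lemma 3** *If two such lines have the same endpoints, then these endpoints are joined by a continuous path lying in both shadows.*

**Proof:**
Apply the filling property to the closed polygon formed by the two lines, with $\xi$ smaller than the square of every edge size. Let $y$ belong to the set (3.1). Let $x$ be the corresponding point of the polygon, lying on an edge of size $e$, and put $r=\|x-y\|$. By Assumption 2a and (3.3),
$$\tfrac c2r^2<3e^2+(r+e)^2/H^2\le4e^2+\tfrac c4r^2.$$
Hence $r<2He$, and $y$ lies in the shadow of this edge.

So the contracting disc is covered by the open preimages $U_1,U_2$ of the two shadows. Each of them contains a boundary arc joining the two marked points. By the Mayer–Vietoris sequence, the map $H_0(U_1\cap U_2)\to H_0(U_1)\oplus H_0(U_2)$ is injective. Therefore the marked points are joined by a path in $U_1\cap U_2$. □

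Let $y$ lie in the shadow of an edge of a chain, and let $(x,t)$ be the larger leaf of this edge. Then $e\le3Ht$, so $\|x-y\|<Lt/2$ and $t\le w(x)\le w(y)+t/2$. Thus
$$t\le2w(y),\qquad\|x-y\|\le Lw(y).\tag{3.4}$$

A *gate* of size $s$ is a pair $a_1,a_2\in Q$ with $Ms\le\|a_1-a_2\|\le3Ms$. A chain *crosses* the gate if each of the balls $B(a_1,s)$ and $B(a_2,s)$ meets a halo of the chain. A gate is *closed* if no chain crosses it. Since halos are nested, a closed gate stays closed. The next lemma is the bisection step.

**Lemma 4** *There is $\theta>0$, depending only on $c$ and $\mathcal N(\cdot)$, with the following property. Given a gate of size $s$, refine with*
$$w'(y)=\theta s+\tfrac1L\big(\|y-a_1\|-14HMs\big)_+ .$$
*If the gate is not closed after that, then some active leaf has radius at most $2\theta s$. Moreover, we can find a gate $(a_1',a_2')$ of size $s/2$, with $\|a_1'-a_1\|\le Ms$, which is crossed by every present or future chain crossing the given gate.*

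**Proof:**
Put $\sigma=\theta s$, $n=\mathcal N(104HM)$ and $u_j=3L\sigma(12H)^j$. Define $\theta$ by the equation $u_n=s/8$.

Note that $w\le\sigma$ on $B(a_1,14HMs)$. If an active halo meets $B(a_i,s)$, then its leaf has $t\le\sigma+Ht/L$. Hence $t\le2\sigma$, and its center is within $2s$ of $a_i$.

Take a crossing chain running between two such leaves, with centers $x_1$ and $x_2$. Let $\mathcal S$ be the set of active centers in $B(x_1,13HMs)$. Their radii are at most $\sigma$. By Assumption 2d with $t=s/8$, we can divide $\mathcal S$ into at most $n$ groups of diameter at most $s/8$. Call a *$u$-route* any sequence in $\mathcal S$ from $x_1$ to $x_2$ with steps at most $u$.

Apply Lemma 3 to the chain and to the single edge $[x_1,x_2]$, whose size is at most $4Ms$. We get a path in $B(x_1,12HMs)$. By (3.4), all its points are within $L\sigma$ of $\mathcal S$. Hence a $u_0$-route exists.

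Let $\nu_j$ be the least number of groups visited by a $u_j$-route. Since $n\ge\nu_0\ge\dots\ge\nu_n\ge1$, we have $\nu_j=\nu_{j+1}$ for some $j<n$. Fix a $u_j$-route $\gamma$ visiting $\nu_j$ groups. Choose its vertices $a'_1$ and $a'_2$ so that
$$\|a_1'-x_1\|\in\big[\tfrac15Ms,\tfrac15Ms+s\big],\qquad\|a_2'-x_1\|\in\big[\tfrac45Ms-s,\tfrac45Ms\big].$$
They form a gate of size $s/2$, and $\|a_1'-a_1\|\le Ms$. Both are at distance at least $(20H-4)s$ from $x_1$ and from $x_2$.

Now take any present crossing chain, and trim it so that its end halos meet the two balls. Join its ends to $x_1$ and $x_2$ by two extra edges. Their sizes are at most $5s$, so their shadows lie within $15Hs$ of $x_1$ or $x_2$. Let $\Gamma$ be the path given by Lemma 3 for this line and $\gamma$.

The edges of $\gamma$ have sizes at most $2u_j$. Hence $\Gamma$ is covered by the open balls of radius $6Hu_j$ about the vertices of $\gamma$. Since $\Gamma$ is connected, there is a $u_{j+1}$-route consisting of vertices of $\gamma$, all within $6Hu_j\le s/16$ of $\Gamma$. As $\nu_{j+1}=\nu_j$, this route visits *every* group visited by $\gamma$.

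Therefore $\Gamma$ has a point $y$ within $s/4$ of $a_i'$, for each $i=1,2$. This point is outside the shadows of the extra edges, and $w(y)\le\sigma$. By (3.4), the chain has a leaf whose whole halo lies within $s/4+L\sigma+2H\sigma\le s/2$ of $a_i'$.

Finally, given a future crossing chain, replace its leaves by their present ancestors. We get a present crossing chain. It has a halo inside each ball of the new gate, and so does the future chain. □

**Proof of Theorem 2:**
To close a gate, apply Lemma 4 repeatedly. Unless the method stops, the process ends with a closed gate, and then the original gate is closed too.

Let us count the splits in this process. A cell $(x,t)$ which is split for a gate $(a_1,a_2)$ of size $s$ has $t>\theta s$ and $\|x-a_1\|\le14HMs+Lt$. The point $a_1$ is within $2Ms$ of the first point of the last gate. So all split cells of radius $t$ have centers in one ball of radius $Ct$. By Assumption 2d, closing a gate takes at most $C\ln(t_0/\epsilon)$ splits.

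The method works in stages. At the beginning of a stage, all active halos lie in a ball of radius $r$. Initially $r=Ht_0$. Put $s=r/(10M)$ and do the following.

1. Refine with the constant $w'=s/(10H)$. This splits at most $\mathcal N(100HM)$ cells of each radius.
2. Choose a maximal set of active centers with pairwise distances greater than $s/2$. It has at most $\mathcal N(10M)$ points, and every active halo lies within $s$ of one of them. Close all gates of size $s$ formed by pairs of these points.
3. Abandon leaves as described above.

After Step 2, all centers of a chain are within $2Ms$ of its first center. Indeed, consecutive centers differ by at most $s/5$. So otherwise some center is at a distance between $2Ms$ and $2Ms+s$ from the first, and the chain crosses a closed gate.

Hence, after Step 3, all active halos lie in a ball of radius $2Ms+s\le r/2$. Active leaves always exist, and after Step 1 their radii are less than $r/H$. So there are at most $C\ln(t_0/\epsilon)$ stages, each with at most $C\ln(t_0/\epsilon)$ splits. □

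Apart from the searches, the method only compares values and distances and tests connectivity of graphs. For fixed $c$ and $\mathcal N(\cdot)$, this work is polynomial in the total length of the lists.

**Corollary 1** *Let $Q\subset\mathbb R^n$ be a compact convex set of diameter at most one, with Euclidean projection $\pi$. Let $F$ be smooth in a neighborhood of $Q$, with Hessian eigenvalues in $[-1,1]$, of which at most one is less than $c>0$. Then, for $\epsilon\le\frac12$, a point with $|x-\pi(x-\nabla F(x))|\le\epsilon$ can be found by $C(n,c)\ln^2\frac1\epsilon$ calls of the first-order oracle.*

**Proof:**
Assumption 2a follows from Lemma 2 with $D=\frac12|\cdot|^2$, and 2d follows by comparing volumes. The model
$$m_g(y)=F(g)+\langle\nabla F(g),y-g\rangle+\tfrac12|y-g|^2$$
satisfies $F\le m_g\le F+|\cdot-g|^2$. Its minimizer over $Q$, for any $g\in Q$, gives 2b with $t_0=30$.

For 2c, list the minimizers $y$ of $m_g$ over $B(x,2t)$, where $g$ runs over a $\delta$-net of this ball. If $|x'-g|\le\delta$, then (1.1) gives $F(y)+\frac12|y-x'|^2\le F(x')+\delta^2$.

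Finally, let $(x,t)$ be a cell and $s=|x-\pi(x-\nabla F(x))|$. Moving from $x$ towards the minimizer of $m_x$ by the distance $\min\{s,t\}$ reduces $F$ by at least $\frac12s\min\{s,t\}$. Hence $s\le t/10$. □

## 4 Electoral model

We recall the model of [14]. The positions $X=(x_1,\dots,x_K)$ of the $K\ge2$ parties lie in a closed convex set $\mathcal V\subseteq\mathbb R^m$. We put $\|X\|^2=\sum_k\|x_k\|^2$. Let $\rho_i(x)=\rho(v_i,x)$ be the distance from voter $i$, and let $d_k(x)=d(c_k,x)$ be the prox-function of party $k$.

**Assumption 3** *On $\mathcal V$, the functions $\rho_i$ are convex and 1-Lipschitz. The functions $d_k$ are continuous and 1-strongly convex.*

Dividing $\rho$ and the norm by the volatility $\mu$, and $d$ by $\mu^2$, we may assume that $\mu=1$. The individual tolerance $\hat\tau$ then becomes $\lambda=\hat\tau/\mu$.

Put $D(X)=\sum_kd_k(x_k)$. For nonnegative weights $W=(w_{ik})$, the response of the parties is
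$$X(W)=\arg\min_{X\in\mathcal V^K}\Big\{\mathcal L_W(X)=\tfrac1\lambda D(X)+\sum_{i,k}w_{ik}\rho_i(x_k)\Big\}.\tag{4.1}$$
The voters respond by the matrix $P_*(X)\in\Delta_K^N$ of probabilities $p_{ik}\propto e^{-\rho_i(x_k)}$. The sequential elections are
$$X_{t+1}=T(X_t),\qquad T(X)=X\big(P_*(X)/N\big).\tag{4.2}$$
An *equilibrium* is a fixed point of $T$. An *$\epsilon$-equilibrium* is a point with $\|T(X)-X\|\le\epsilon$.

Process (4.2) is alternating minimization of the potential
$$\Phi(X,P)=\mathcal L_{P/N}(X)+\tfrac1N\sum_{i,k}p_{ik}\ln p_{ik}.$$
Minimizing it in $P$, we get
$$F(X)=\tfrac1\lambda D(X)-\tfrac1N\sum_i\ln\sum_ke^{-\rho_i(x_k)}.$$

The Hessian of the log-sum-exp function is $J(p)=\operatorname{diag}(p)-pp^T\preceq\frac12I$. Together with (1.1), this gives
$$F(Y)\le\Phi(Y,P_*(X))\le F(Y)+\tfrac14\|Y-X\|^2,\tag{4.3}$$
$$\Phi(T(X),P_*(X))\le F(X)-\tfrac1{2\lambda}\|T(X)-X\|^2.\tag{4.4}$$
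Let $\|W\|_1=\sum_{i,k}|w_{ik}|$. The function $\mathcal L_W-\mathcal L_{W'}$ is $\|W-W'\|_1$-Lipschitz, and the logit map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. As in [14, Lemma 2], it follows that
$$\|X(W)-X(W')\|\le\lambda\|W-W'\|_1,\qquad\|T(X)-T(Y)\|\le\lambda\|X-Y\|.\tag{4.5}$$
In particular, the image of $T$ lies within $\lambda$ of the point $\bar X=X(0)$.

The threshold originates in the following estimate. Denote by $\sigma(p)$ the sum of the two largest eigenvalues of $J(p)$.

**Lemma 5** *For $p\in\Delta_K$ we have $\sigma(p)\le2/\lambda_K$. If all entries of $p$ are positive, equality is possible only for the uniform vector.*

**Proof:**
For $K\le3$, the rank of $J(p)$ is at most two, so $\sigma(p)=1-|p|^2\le1-1/K$. Equality holds only for the uniform vector.

For $K\ge4$, let $y_k$ be the projections of the coordinate vectors $e_k$ onto the plane spanned by two leading eigenvectors. Then
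$$\sigma(p)=\min_y\sum_kp_k|y_k-y|^2,\qquad|y_k-y_l|\le\sqrt2.$$
By Jung's theorem [10], these points lie in a disc of radius $\sqrt{2/3}$. A smaller disc suffices unless three of them, say $y_1,y_2,y_3$, form an equilateral triangle with side $\sqrt2$. In that case the plane is spanned by $e_1-e_2$ and $e_1-e_3$. Then $y_4=0$ is the center of the disc, and $p_4>0$ makes the inequality strict. □

## 5 Electoral systems below the threshold

**Theorem 3** *Let Assumption 3 hold and $\lambda\le\lambda_K$. Then the elections (4.2) converge to an equilibrium from every starting position.*

**Proof:**
We apply Theorem 1 to the map $S(P)=P_*(X(P/N))$. By (4.5), this map is Lipschitz, and the entries of $S(P)$ are bounded away from zero. Let $Q=\{P\in\Delta_K^N:p_{ik}\ge\eta\}$, with $\eta$ less than this lower bound. We equip $Q$ with the Fisher metric $\sum h_{ik}^2/p_{ik}$.

Put $\Xi(P)=\min_X\Phi(X,P)$ and $X=X(P/N)$. The function $\Phi(X,\cdot)$ is smooth and strongly convex on $Q$, and its minimizer is $S(P)$. It majorizes $\Xi$, and has the same value and gradient at $P$. This gives Assumption 1a.

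The function $\Psi(W)=\min_X\mathcal L_W(X)$ is a sum of concave functions, one for each party. Its partial derivatives are $\rho_i(x_k(W))$. Let $\Psi_j$ be its mollifications, and let $S_j(P)$ be the logit probabilities for the distance matrix $\nabla\Psi_j(P/N)$. For large $j$, the maps $S_j$ send $Q$ into itself. They have bounded Lipschitz constants and tend to $S$ uniformly.

The matrix $B=-\nabla^2\Psi_j(P/N)$ is positive semidefinite and block diagonal with respect to the parties. By (4.5), its diagonal entries are at most $\lambda$. Let $E_i$ be the embedding of the $K$ coordinates of voter $i$. Then $E_i^TBE_i$ is diagonal, so $\|B^{1/2}E_i\|^2\le\lambda$.

Put $J=\sum_iE_iJ(p_i)E_i^T$, and let $J_+$ be the same matrix at $S_j(P)$. The differential of $S_j$ is $\frac1NJ_+B$. On the tangent space, $J^{1/2}$ is an isometry from the Euclidean metric to the Fisher metric. So, in orthonormal coordinates, the differential is $A_+^TA$, where
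$$A=N^{-1/2}B^{1/2}J^{1/2},\qquad A_+=N^{-1/2}B^{1/2}J_+^{1/2}.$$

The sum of the two largest eigenvalues is subadditive. Hence, for the matrix
$$AA^T=\tfrac1N\sum_iB^{1/2}E_iJ(p_i)E_i^TB^{1/2},$$
this sum is at most $\frac\lambda N\sum_i\sigma(p_i)$. By the inequality between the arithmetic and geometric means, $A$ multiplies areas by at most
$$\kappa(P)=\frac\lambda{2N}\sum_i\sigma(p_i)\le\frac\lambda{\lambda_K}\le1.$$
For the same reason, $A_+^T$ does not expand areas. By Lemma 5, $\kappa(P)=1$ is possible only for the uniform matrix. Thus Assumption 1b holds.

So the voting matrices converge, and by (4.5) the positions converge too. Their limit is a fixed point, since $T$ is continuous. □

This convergence can be slow. In the example from the Introduction with $\lambda=2$, the elections need of the order of $\epsilon^{-2/3}$ rounds to reach an $\epsilon$-equilibrium. In order to apply the bisection method instead, we need a search procedure. It combines Maurey's sampling argument [15] with the stability argument of [3].

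**Lemma 6** *Let Assumption 3 hold and $\lambda\le4$. Fix $X^0\in\mathcal V^K$, $r\in(0,140]$, $\delta>0$, and an integer $n\ge128r^2/\delta^2$. Put $W^0=P_*(X^0)/N$ and $\beta=1-e^{-2r}$. For a sequence $\omega$ of $n$ pairs $(i,k)$ with empirical distribution $\hat\omega$, let*
$$W_\omega=(1-\beta)W^0+\beta\hat\omega,\qquad Y_\omega=X(W_\omega).$$
*Draw the pairs independently from $W^0$. Then, for each $X\in B(X^0,r)$ and $W=P_*(X)/N$, with probability at least $\frac12(1+e^{280})^{-n}$ we have*
$$\mathcal L_W(Y_\omega)\le\mathcal L_W(T(X))+\delta^2/2.\tag{5.1}$$

**Proof:**
We have $e^{-2r}W^0\le W\le e^{2r}W^0$ entrywise. Hence $W=(1-\beta)W^0+\beta U$, where $U\le(1+e^{2r})W^0$ is a probability distribution. It is therefore enough to prove (5.1) with probability $\frac12$ when the pairs are drawn from $U$.

In this case $\mathbb EW_\omega=W$, so $\mathbb E\mathcal L_{W_\omega}(Y_\omega)\le\mathcal L_W(T(X))$. By (4.5), replacing one pair moves $Y_\omega$ by at most $2\lambda\beta/n$. Exchanging one pair with an independent copy, we get
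$$\mathbb E\big[\mathcal L_W(Y_\omega)-\mathcal L_{W_\omega}(Y_\omega)\big]\le2\lambda\beta^2/n\le32r^2/n\le\delta^2/4.$$
Since $T(X)$ minimizes $\mathcal L_W$, Markov's inequality completes the proof. □

**Theorem 4** *Let Assumption 3 hold, $\lambda<\lambda_K$ and $\epsilon\le\frac12$. Then an $\epsilon$-equilibrium can be found deterministically by solving at most*
$$C\,(NK)^{n_0}\ln^2\tfrac1\epsilon$$
*problems (4.1), each with accuracy of order $\epsilon^4$ in function value, and by evaluating $F$ and $P_*$ at as many points. Here $n_0$ is an absolute constant, and $C$ depends only on $\lambda_K-\lambda$.*

**Proof:**
We check Assumption 2 for $F$ on $\mathcal V^K$, with $t_0=70$ and $c=1/\lambda-1/\lambda_K\ge(\lambda_K-\lambda)/16$.

First, let $(X,t)$ be a cell and $s=\|T(X)-X\|$. By (4.3) and (4.4), moving towards $T(X)$ by the distance $\min\{s,t\}$ reduces $F$ by at least $\frac18s\min\{s,t\}$. Hence
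$$\|T(X)-X\|\le t/10.\tag{5.2}$$
So it is enough to find a cell of radius at most $\epsilon$.

*Condition a).* The bound on segments follows from (4.3) and the convexity of $\Phi(\cdot,P)$.

For the filling property, we work in the affine hull of $\mathcal V$. Let $\zeta$ have a smooth density with compact support in the interior of $\mathcal V$. Replace $\rho_i$ and $d_k$ by
$$\mathbb E\rho_i((1-\theta)x+\theta\zeta),\qquad(1-\theta)^{-2}\,\mathbb Ed_k((1-\theta)x+\theta\zeta).$$
These functions are smooth and satisfy Assumption 3 in a neighborhood of $\mathcal V$. They tend to the original ones locally uniformly as $\theta\to0$. So we may assume that the data are smooth.

At a given point, consider the Euclidean norm $|U|_D^2=\langle\nabla^2D\,U,U\rangle\ge\|U\|^2$. The maps $G_iU=(\langle\nabla\rho_i(x_k),u_k\rangle)_{k=1}^K$ have norm at most one from this norm to $\ell_2$. Since the $\rho_i$ are convex,
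$$\langle\nabla^2(F-cD)U,U\rangle\ge\tfrac1{\lambda_K}|U|_D^2-\tfrac1N\sum_i\langle J(p_i)G_iU,G_iU\rangle.$$
By Lemma 5, the sum of the right-hand side over any $|\cdot|_D$-orthonormal pair is nonnegative. So this Hessian has at most one negative eigenvalue, and Lemma 2 applies.

*Condition b).* The function $F-D/\lambda$ is 1-Lipschitz. Hence $F(Y)\ge F(\bar X)+r^2/8-r$, where $r=\|Y-\bar X\|$. Let $X_0$ solve (4.1) for $W=0$ with accuracy 1. Then $\|X_0-\bar X\|\le3$ and $F(X_0)\le F(\bar X)+4$. It follows that $F\ge F(X_0)-6$ everywhere, and that $\{F\le F(X_0)\}\subset B(X_0,70)$. Thus $(X_0,70)$ is the required cell.

*Condition c).* For a cell $(X,t)$, use Lemma 6 with $X^0=X$, $r=2t$, $\delta=t/100$ and $n=n_0=128\cdot200^2$. Compute all $(NK)^{n_0}$ points $Y_\omega$ with accuracy $\delta^4/400$ in function value. Only cells with $t>\epsilon$ are split, so this accuracy is of order $\epsilon^4$.

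The function $\mathcal L_W-\mathcal L_{W_\omega}$ is 2-Lipschitz. So, by (1.1), the inexactness adds at most $\delta^2/2$ to the bound (5.1). Thus, for each $X'\in B(X,2t)$, some computed point $Y$ satisfies
$$\|Y-T(X')\|\le3\delta,\qquad F(Y)+\tfrac18\|T(X')-X'\|^2\le F(X')+\delta^2.$$
If $F(Y)\ge F(X')$, this gives $\|Y-X'\|\le6\delta<t/4$. By (4.5) and (5.2), we always have $\|Y-X\|\le3\delta+8t+t/10<10t$. So we may discard the computed points outside $B(X,10t)$.

*Condition d).* By (5.2), all centers of cells lie in $B(\bar X,11)$. Hence the points under consideration lie in a ball of radius $r=\min\{Rt,11\}$. Again by (5.2), their images under $T$ are more than $0.3t$ apart.

Use Lemma 6 for this ball, with $\delta=t/20$ and $n=\lceil128(20R)^2\rceil$. Inequality (5.1) implies $\|Y_\omega-T(X)\|\le3\delta$, so the events (5.1) for different points are disjoint. Thus we can take $\mathcal N(R)=2(1+e^{280})^n$.

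It remains to apply Theorem 2. □

## 6 Electoral systems above the threshold

Above $\lambda_K$, any sufficiently flat smooth function of two variables can be hidden in the potential.

**Lemma 7** *Let $\lambda>\lambda_K$, $N=2$, $\mathcal V=\mathbb R^2$ and $\rho_i(x)=|x-v_i|$. There are voters $v_1,v_2$, squares $\mathcal Z,\mathcal Y\subset\mathbb R^2$ centered at zero, a smooth function $e(z,y)\ge0$, and $\eta_0>0$ with the following properties.*

*The function $e$ is strongly convex in $z$ and vanishes at $z=z^*(y)\in\operatorname{int}\mathcal Z$. For every function $f$ on $\mathcal Y$ with $\eta_0$-Lipschitz gradient, there are prox-functions satisfying Assumption 3 such that all responses (4.1) with $\|W\|_1\le1$ lie in a fixed affine copy of $\mathcal Z\times\mathcal Y$. On this set $y$ is the position of one party and, up to an additive constant,*
$$F(z,y)=e(z,y)+f(y).\tag{6.1}$$

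**Proof:**
Take $v_{1,2}=-R(\alpha,\pm\beta)$ with $\alpha^2+\beta^2=1$, and write $x_k=(a_k,b_k)$. For $K\le3$, as $R\to\infty$, the Hessian of $F-D/\lambda$ at the origin tends to the form
$$-\alpha^2\operatorname{Var}(a)-\beta^2\operatorname{Var}(b),$$
where the variances are taken over a uniformly chosen party. We first choose quadratic prox-functions so that the limiting Hessian of $F$ in the variables $(z,y)$ is positive definite in $z$ and has two negative eigenvalues.

For $K=2$, take $\alpha=\beta$, $x_1=z$, $x_2=y$, $d_1=\frac\lambda8|x|^2$ and $d_2=\frac12|x|^2$. The limiting form is
$$\tfrac14|z|^2+\tfrac1\lambda|y|^2-\tfrac18|z-y|^2.$$
It is positive definite in $z$. Since $\lambda>4$, it is negative definite on the plane $z=-y$.

For $K=3$, take a small $\beta>0$, and put $x_1=z_1(1,\beta)$, $x_2=z_2(1,-\beta)$, $x_3=y$. Let
$$d_1=d_2=\frac{\lambda h|x|^2}{2(1+\beta^2)},\qquad d_3=\tfrac12|x|^2,\qquad2h=\tfrac23\alpha^2+\tfrac29\beta^4+\beta^7.$$
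These functions are 1-strongly convex for small $\beta$, since $\lambda h\to\lambda/3>1$. By symmetry, the limiting form splits over the planes $\{z=(u,u),\,y=(v,0)\}$ and $\{z=(u,-u),\,y=(0,v)\}$. Its restrictions to them are
$$q_+=2hu^2+\tfrac1\lambda v^2-\tfrac29\alpha^2(u-v)^2-\tfrac23\beta^4u^2,$$
$$q_-=\beta^7u^2+\tfrac49\beta^3uv+\big(\tfrac1\lambda-\tfrac29\beta^2\big)v^2.$$
For small $\beta$, both have a positive coefficient of $u^2$, and $q_-$ has a negative determinant. Also, $q_+(1,-2)\to\frac4\lambda-\frac43<0$ as $\beta\to0$.

The required signs persist for a large finite $R$. For $K>3$, they also persist if we fix the additional parties far enough away.

Let $F_0(z,y)$ be the resulting function. Add linear terms to the prox-functions depending on $z$, so that $\nabla_zF_0(0,0)=0$. The Schur complement of the $z$-block of $\nabla^2F_0(0,0)$ is negative definite. So, for small enough squares, $F_0$ is strongly convex in $z$, its minimizer $z^*(y)$ is interior, and
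$$\Theta(y)=F_0(z^*(y),y)\quad\text{satisfies}\quad\nabla^2\Theta\preceq-\eta_0I$$
for some $\eta_0>0$. Put $e=F_0-\Theta$.

The function $\phi=f-\Theta$ is convex on $\mathcal Y$. Let $\pi$ be the projection onto $\mathcal Y$. Give the party with position $y$ the prox-function
$$\tfrac12|y|^2+\lambda\phi(\pi y)+\Lambda\|y-\pi y\|_1.\tag{6.2}$$
For large $\Lambda$, the last two terms form the infimal convolution of $\lambda\phi$ with $\Lambda\|\cdot\|_1$, so they are convex.

To the prox-function of every other party, add $\Lambda$ times the distance to its assigned square, segment or point. For large $\Lambda$, all these penalties are exact. Adding constants makes the prox-functions nonnegative, and we obtain (6.1). □

For the lower bound we use Vavasis' theorem [17] (see also [4]). It states that a deterministic first-order method needs $\Omega(\epsilon^{-1/2})$ calls of the oracle, in the worst case, to find an $\epsilon$-stationary point of a function with 1-Lipschitz gradient on the unit square. Here $\epsilon$-stationarity means that the negative gradient is within $\epsilon$ of the normal cone.

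**Theorem 5** *Let $K\ge2$ and $\lambda>\lambda_K$. Consider systems satisfying Assumption 3, with two voters in the Euclidean plane and the Euclidean distance.*

*a) For one such system and some starting position, the elections do not converge.*

*b) Every deterministic method which learns the prox-functions through their values and subgradients needs, in the worst case, $\Omega(\epsilon^{-1/2})$ calls of the oracle to find an $\epsilon$-equilibrium.*

**Proof:**
a) We use a spiral of the classical type [1]. Fix a disc $\{|y|\le r\}\subset\operatorname{int}\mathcal Y$, and let $f=0$ on it. Outside the disc, let $\vartheta$ be the polar angle and put
$$f=\eta\,\exp(-u/10)\big(2+\sin(u-\vartheta)\big),\qquad u=\frac1{|y|-r}.$$
Both $f$ and $\sqrt f$ are smooth, and Lemma 7 applies for small $\eta>0$. Outside the disc $(\partial_u+\partial_\vartheta)f=-f/10$, so $f$ has no critical points there.

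Start from $(z^*(y_0),y_0)$, where $0<f(y_0)<\min_{\partial\mathcal Y}f$. Denote by $F_t=e_t+f_t$ the values of (6.1) along the elections. By (4.4), the values $F_t$ decrease, and all limit points are equilibria with $y\in\operatorname{int}\mathcal Y$. At an equilibrium $F$ is stationary, so $z=z^*(y)$ and $\nabla f(y)=0$. Thus $F_t\to0$.

We need two estimates. By (4.3), $F(T(X))\le F(Y)+\frac14\|Y-X\|^2$ for all $Y$. Let $Y$ be obtained by moving $z$ a small fixed fraction of the way to $z^*(y)$. This gives
$$F_{t+1}\le F_t-\gamma e_t,$$
with $\gamma\in(0,1]$ independent of $\eta$. Next, $\sqrt f$ is $C\sqrt\eta$-Lipschitz, and $|y_{t+1}-y_t|^2\le2\lambda F_t$ by (4.4). So, for small $\eta$,
$$|f_{t+1}-f_t|\le0.09\gamma F_t.$$

If $e_t\le0.1F_t$, these two estimates give
$$f_{t+1}-0.9F_{t+1}\ge(0.1-0.09\gamma)F_t-(1-0.9\gamma)e_t\ge0,$$
and also $f_{t+1}\ge0.81F_t$. By induction, $0<0.9F_t\le f_t\le F_t$ for all $t$. Therefore
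$$f_{t'}\le f_t/0.9\qquad\text{for }t'>t.\tag{6.3}$$

Suppose that $y_t$ converges. Then $u_t\to\infty$ and the angle $\vartheta_t$ converges. Since $|y_{t+1}-y_t|\le C\exp(-u_t/20)$, we have $u_{t+1}-u_t\to0$. So there are arbitrarily late times $t<t'$ at which $\sin(u_t-\vartheta_t)$ approaches $-1$ and $u_{t'}-u_t$ approaches $\pi$. Along these times $f_{t'}/f_t\to3\exp(-\pi/10)>2$, which contradicts (6.3).

b) Scale a function from Vavasis' class to $\mathcal Y$, and use it as $f$ in Lemma 7. One call for $f$ determines an admissible $\Lambda$. After that, each call for (6.2) costs one call for $f$.

Let $X$ be an $\epsilon$-equilibrium, and write $T(X)=(z^+,y^+)$. This point minimizes $\Phi(\cdot,P_*(X))$ on $\mathcal Z\times\mathcal Y$, and the gradient of this function at $T(X)$ differs from $\nabla F(T(X))$ by $O(\epsilon)$. So $T(X)$ is $O(\epsilon)$-stationary for (6.1).

Strong convexity in $z$ gives $|z^+-z^*(y^+)|=O(\epsilon)$, whence $\nabla_ye(z^+,y^+)=O(\epsilon)$. Therefore $y^+$ is $O(\epsilon)$-stationary for $f$. The component $y$ of $X$ is within $\epsilon$ of $y^+$. So one projected gradient step from $\pi y$ produces an $O(\epsilon)$-stationary point of $f$, and the lower bound follows. □

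For the systems in part b), problems (4.1) with $\|W\|_1\le1$ reduce to smooth strongly convex problems on $\mathcal Z\times\mathcal Y$, with a bounded condition number. The projected gradient method solves each of them with accuracy of order $\epsilon^4$ in $O(\ln\frac1\epsilon)$ calls. Hence, above the threshold, no bound polynomial in $\ln\frac1\epsilon$ is possible even in the computational model of Theorem 4.
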